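# Misspecified Learning Without Belief Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Libgober (2025) show that a misspecified model can invade a rational society by tailoring commitments to an unobserved situation. In their learning foundation, agents reset their beliefs whenever the situation is redrawn. We remove the resets. A rare, long-lived, myopic Bayesian treats the world as fixed and faces best-responding residents, while the situation is redrawn at random about every $T$ periods. The game is finite, feedback has common support, and Stackelberg strategies are unique, vary with the situation, and identify it. The original invading model then falls short of the commitment payoff by an amount that does not vanish as $T$ grows. With two situations, a different two-belief model loses only $O(T^{-1/2})$. With any finite number of situations, every model loses at least order $T^{-1/2}$ if the game has two strategies, and at least order $T^{-2/3}$ if it has more. Both rates are attained if models may depend on $T$ and the lifetime, and may give probability to two consequences, with different payoffs, that never occur. A third strategy then helps even if it is dominated and uninformative, because playing it serves as memory.

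## 1 Introduction

Why should evolution favor a worldview that draws inferences over one that is dogmatic? He and Libgober (2025), henceforth HL, give a strategic answer. When the stage game varies, inference lets a misspecified agent hold the most useful commitment in each game.

Their argument requires inference to happen separately in each situation. To justify this, HL (Appendix C.4) have agents return to their priors whenever the situation is redrawn. Agents therefore know when the situation is redrawn, although they never observe it. What if nobody tells them? An agent who believes that the world is fixed pools all her data, so one might expect her beliefs to settle and the advantage of inference to disappear. We show that this happens to HL's invader, that a suitable misspecification prevents it, and that there is a sharp limit to how well any misspecification can do so.

### 1.1 Summary of the Setup

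A rare entrant plays a finite game against residents who best respond to her in the current situation. Each period, the situation is redrawn with probability $1/T$. The entrant's model says that a single unknown parameter governs all periods. She updates by Bayes' rule, never resets, and plays myopically. Her *loss* is the gap between her average payoff and the average Stackelberg payoff. We assume common-support feedback and HL's Stackelberg identifiability, with Stackelberg strategies that are unique and not all equal. Lifetimes are long relative to $T$.

### 1.2 Misspecification as a Substitute for Forgetting

Section 4.1 shows that the feature which makes HL's invader work with resets makes it fail without them. Its parameters can be told apart by the data from ideal play, so evidence accumulates and must later be undone. A successful model should learn from mistakes and, on average, learn nothing from correct play. With two situations, we build such a model from two beliefs. It loses $O(T^{-1/2})$.

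Section 4.2 contains the main result. The smallest loss over all models is of order

$$T^{-1/2}\ \text{ with two strategies},\qquad T^{-2/3}\ \text{ with three or more.}$$

The lower bounds hold for every rule that ignores the order of past observations. The general upper bounds use finite models that depend on $T$ and the lifetime, and that give probability to two consequences which never occur and have different payoffs.

### 1.3 Related Literature

The closest work is HL, from which we take the stage game, the identifiability condition and the Stackelberg benchmark. Their equilibrium concept builds on Berk (1966) and Esponda and Pouzo (2016). Fudenberg and Lanzani (2023) and Frick, Iijima, and Ishii (2024) compare misspecifications by payoffs in fixed environments. Qiu (2026) studies slow adjustment by Bayesians who ignore structural breaks. That one bias can offset another is a theme of Frenkel, Heller, and Teper (2018).

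Several ingredients have precedents. Misspecification can keep beliefs from settling (Nyarko, 1991; Esponda, Pouzo, and Yamamoto, 2021). Our first two-belief model behaves like the cumulative satisficing rule of Gilboa and Schmeidler (1996), and its log odds resemble Page's (1954) reflected sum. Monte and Said (2014) study the value of bounded memory in a changing world. Using actions as memory appears in Peshkin, Meuleau, and Kaelbling (1999), and wiring a network without crossings in three dimensions goes back to Kolmogorov and Barzdin (1967). Lemma A.4 is in the spirit of Shmaya and Yariv (2016).

Formally, the entrant faces a switching bandit. Standard algorithms discount or discard old data (Garivier and Moulines, 2008), which she cannot do. We do not know of earlier versions of our lower bounds or of the distinction between two and three strategies.

## 2 Environment and Fitness Concept

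### 2.1 Objective Primitives

The sets of strategies $\mathbb A$, situations $\mathcal G$ and consequences $\mathbb Y$ are finite, and utility is $\pi:\mathbb Y\to\mathbb R$. In situation $G$, playing $a$ against $a'$ yields a consequence with law $F^\bullet(a,a',G)$. Fix a rational best response $\mathrm{BR}(a,G)$, with ties broken against the user of $a$, and write

$$P_G(a):=F^\bullet(a,\mathrm{BR}(a,G),G).$$

The *Stackelberg strategy* $\bar a_G$ maximizes expected utility under $P_G(a)$, and $\bar v_G$ is the maximum. The following is maintained throughout.

**Assumption 1.**
1. All the distributions $P_G(a)$ have the same support $\mathbb Y_0\subseteq\mathbb Y$.
2. Each $\bar a_G$ is unique, and they are not all equal.
3. $P_G(\bar a_G)\ne P_{G'}(\bar a_G)$ whenever $G\neq G'$.

Part 3 is HL's Stackelberg identifiability, applied to the selected best responses. Some results also use the next condition.

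**Definition 1.** The environment *has phantoms* if $\mathbb Y\setminus\mathbb Y_0$ contains two consequences with different utilities.

An example is a windfall and a disaster that can be imagined but never happen.

The entrant lives for $N$ periods. The first situation $G_1$ is drawn from a full-support $q\in\Delta(\mathcal G)$. In each later period, independently of everything else, the situation is redrawn from $q$ with probability $1/T$, where $T\ge2$ is an integer. In period $t$ she chooses $a_t$ and observes only $y_t\sim P_{G_t}(a_t)$.

### 2.2 Models and Parameters

A *parameter* is a map $F:\mathbb A\to\Delta(\mathbb Y)$ with $F(a)(y)>0$ for all $a$ and all $y\in\mathbb Y_0$. A *model* is a prior over parameters. It is *finite* if the prior has finite support. Its adherent believes that one parameter generates all her consequences. She maximizes current expected utility under her posterior, breaking ties by a fixed order.

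Her *tally* $n$ records the number $n(a,y)$ of past periods with strategy $a$ and consequence $y$. A *tally rule* is a map from tallies to strategies. The likelihood of $F$ is $\prod_{a,y}F(a)(y)^{n(a,y)}$, so every model induces a tally rule.

### 2.3 Fitness and Loss

**Definition 2.** The *fitness* of a model or rule is $\frac1N\mathbb E\sum_{t\le N}\pi(y_t)$. Its *loss* is $\sum_Gq_G\bar v_G$ minus its fitness.

A period with $a_t\neq\bar a_{G_t}$ is a *mistake*. The loss lies between two positive constant multiples of the expected frequency of mistakes.

When discussing invasion, we suppose that each situation has a symmetric Nash equilibrium and that residents earn the highest such payoff $v_G^{NE}$ against each other. A model *invades* if its fitness exceeds theirs, that is, if its loss is below $\Delta:=\sum_Gq_G(\bar v_G-v_G^{NE})$.

### 2.4 Discussion

This is a reduced form of HL's society with an entrant share of zero. We do not model the residents' learning. They know the situation and the entrant's current strategy in every period. In a decision problem, where the opponent is irrelevant, this assumption plays no role.

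Our parameters can be read as HL's illusion-of-control beliefs, under which the opponent does not matter. They can also be read as combining a conjectured game with a conjectured opponent strategy. A full-support monitoring signal, as in HL's learning foundation, can be made part of $y$. Perfect monitoring could reveal the situation through the resident's reply, and our lower bounds do not cover that case.

## 3 Illustrative Example

Consider HL's Example 1, with two equally likely situations. Consequences are success (utility 1) and failure (utility 0). Against a best-responding resident, the success probabilities are as follows.

| | $a_1$ | $a_2$ | $a_3$ |
|---|---|---|---|
| $G_A$ | 0.1 | **0.3** | 0.2 |
| $G_B$ | **0.5** | 0.14 | 0.4 |

The average Stackelberg payoff is $0.4$, and residents earn $0.35$. HL's invader has two parameters, $F_A$ and $F_B$, equal to the two rows.

Define an *optimistic* model by inflating the two bold entries. Replace $0.5$ by $0.9$. Replace $0.3$ by the number $h\approx0.503$ for which $D_{KL}(0.3\,\|\,h)=D_{KL}(0.3\,\|\,0.14)$, where numbers stand for Bernoulli distributions.

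**Proposition 1.** *Fix any full-support prior over the two parameters.*
1. *For every $T$, if she lives forever, an adherent of HL's model almost surely ends up always playing $a_1$ or always playing $a_2$. Her limiting fitness as $N\to\infty$ is at most $0.3$.*
2. *For $N\ge T$, the optimistic model has fitness $0.4-O(T^{-1/2})$. It invades when $T$ is large.*

When the optimist plays correctly, her results are worse than one parameter predicts and better than the other predicts. The two errors balance, so her log odds have no drift and move by only about $\sqrt T$ before the situation changes. Once she is playing the wrong strategy, the log odds drift toward the right one at a constant rate.

## 4 Fitness Implications of Never Resetting

### 4.1 Which Models Can Keep Up?

The *fit vector* of a parameter $F$ is $\big(D_{KL}(P_G(\bar a_G)\,\|\,F(\bar a_G))\big)_{G\in\mathcal G}$. It measures how well $F$ explains ideal play in each situation.

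**Proposition 2.** *Fix a finite model in which each parameter has a unique optimal strategy and no two parameters have the same fit vector. There are $c,C>0$ such that its loss is at least $c$ whenever $T\ge C$ and $N\ge CT$.*

By Assumption 1, this covers the model with parameters $\{P_G\}_{G\in\mathcal G}$ and its small perturbations, which are the invaders in HL's Theorem 1. The optimistic model escapes because its parameters have the same fit vector. That construction generalizes.

**Theorem 1.** *Suppose there are two situations.*
1. *There is a two-parameter model, independent of $T$, $N$ and $q$, whose loss is $O(T^{-1/2})$ uniformly in $N\ge T$.*
2. *Suppose the environment has phantoms, and $P_G(a)$ depends on $G$ for some $a$ that is neither situation's Stackelberg strategy. For each large $T$ there is a two-parameter model whose loss is $O(T^{-2/3})$ uniformly in $N\ge T$.*

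In the second model, the agent underreacts to the results of her Stackelberg strategies. When in doubt, she plays the third strategy and reacts strongly to its result.

These results also apply to decision problems, where $\{P_G\}$ is the minimal correctly specified model in HL's sense. With two situations and large $T$, a long-lived agent who overlooks change does strictly better with suitably wrong likelihoods than with the right ones.

### 4.2 How Well Can Any Model Do?

**Theorem 2.** *Let $\gamma=1/2$ if $|\mathbb A|=2$ and $\gamma=2/3$ if $|\mathbb A|\ge3$. There are $c,C>0$, independent of $T$ and $N$, such that the following hold whenever $T\ge C$ and $N\ge CT$.*
1. *Every tally rule, and hence every model, has loss at least $cT^{-\gamma}$.*
2. *Some tally rule has loss at most $CT^{-\gamma}$. If the environment has phantoms, so does some finite model, which may depend on $T$ and $N$.*

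Thus, if $\Delta>0$ and there are either two situations or phantoms, some finite model invades for all large $T$ and $N\ge CT$.

The cost of treating the world as fixed is nevertheless polynomial. An agent who remembered the order of her observations could lose only $O(\log T/T)$. She would test her current guess on successive blocks of length proportional to $\log T$, and move to the next guess after each rejection.

To see where $2/3$ comes from, suppose the agent plays one strategy $\nu$ times in a row. Her tally acquires noise of size $\sqrt\nu$, which hides a change of situation for about $\sqrt\nu$ periods. She can interrupt such runs with deliberate mistakes that record where the tally stands. Doing so every $\nu$ periods costs about $1/\nu+\sqrt\nu/T$, which is smallest when $\nu$ is of order $T^{2/3}$.

With two strategies, these records get in each other's way. Plot the number of plays of one strategy horizontally and the other vertically. Two agents who experience the same two situations in opposite orders trace paths that cross. Near the crossing they have similar tallies and ought to behave differently. With a third strategy the paths can pass each other, and this requires neither good payoffs nor information from that strategy.

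## 5 Concluding Discussion

In the environments covered by our upper bounds, flexible commitment does not require agents to know when the world has changed. It does call for different models. With resets, evolution can reward parameters that the data tell apart. Without them, a fixed finite model with strict recommendations can approach the commitment payoff only if ideal play fails to separate two of its parameters.

We have not shown that phantoms can be dispensed with in general. They are unnecessary with two situations and two strategies, where the first model of Theorem 1 already has the optimal rate. We have also left aside positive entrant shares and residents who must themselves learn.

## References

Berk, R. (1966): "Limiting Behavior of Posterior Distributions when the Model is Incorrect," *Annals of Mathematical Statistics*, 37.

Esponda, I. and D. Pouzo (2016): "Berk–Nash Equilibrium," *Econometrica*, 84.

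Esponda, I., D. Pouzo, and Y. Yamamoto (2021): "Asymptotic Behavior of Bayesian Learners with Misspecified Models," *Journal of Economic Theory*, 195.

Frenkel, S., Y. Heller, and R. Teper (2018): "The Endowment Effect as Blessing," *International Economic Review*, 59.

Frick, M., R. Iijima, and Y. Ishii (2024): "Welfare Comparisons for Biased Learning," *American Economic Review*, 114.

Fudenberg, D. and G. Lanzani (2023): "Which Misspecifications Persist?" *Theoretical Economics*, 18.

Garivier, A. and E. Moulines (2008): "On Upper-Confidence Bound Policies for Non-Stationary Bandit Problems," arXiv:0805.3415.

Gilboa, I. and D. Schmeidler (1996): "Case-Based Optimization," *Games and Economic Behavior*, 15.

He, K. and J. Libgober (2025): "Misspecified Learning and Evolutionary Stability," arXiv:2509.16067.

Kolmogorov, A. and Y. Barzdin (1967): "On the Realization of Networks in Three-Dimensional Space," *Problemy Kibernetiki*, 19.

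Monte, D. and M. Said (2014): "The Value of (Bounded) Memory in a Changing World," *Economic Theory*, 56.

Nyarko, Y. (1991): "Learning in Mis-specified Models and the Possibility of Cycles," *Journal of Economic Theory*, 55.

Page, E. (1954): "Continuous Inspection Schemes," *Biometrika*, 41.

Peshkin, L., N. Meuleau, and L. Kaelbling (1999): "Learning Policies with External Memory," *ICML*.

Qiu, Y. (2026): "Mislearning of Factor Risk Premia under Structural Breaks," arXiv:2603.21672.

Shmaya, E. and L. Yariv (2016): "Experiments on Decisions under Uncertainty: A Theoretical Framework," *American Economic Review*, 106.

# Appendix

## A Omitted Proofs

Constants never depend on $T$ or $N$, and symbols introduced within a proof are local to it. A *spell* is a maximal run of periods with the same situation. The expected number of spells is at most $1+N/T$. In proving upper bounds, we condition on the sequence of situations.

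We use two simple facts.

**Scores.** There are $\kappa\in(0,1]$ and functions $\psi_G:\mathbb Y_0\to[-1,1]$ such that $\psi_G$ has mean zero under $P_G(\bar a_G)$, and mean at least $\kappa$ in absolute value under $P_{G'}(\bar a_G)$ for every $G'\ne G$. Indeed, by Assumption 1 each $G'$ rules out only a proper subspace of the mean-zero functions. The *score* $X_G:=\sum_yn(\bar a_G,y)\psi_G(y)$ is a function of the tally.

**Free payoffs.** With phantoms, let $u_0$ be the average utility of two phantom consequences with different utilities. There is $\eta_0>0$ with the following property. Given any probabilities below $\eta_0$ on the elements of $\mathbb Y_0$, the remaining mass can be split between the phantoms to produce any expected utility within $\eta_0$ of $u_0$.

### A.1 Proof of Proposition 1

*Part 1:* Let $L$ be the log odds of $F_A$. The agent plays $a_1$ if $F_A$ has probability below $1/2$, and $a_2$ if it has probability above $13/18$. By the ergodic theorem, the average increments of $L$ under perpetual play of $a_2$ and of $a_1$ converge, respectively, to

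$$0.22\ln\tfrac{30}{14}+0.78\ln\tfrac{70}{86}>0\qquad\text{and}\qquad0.3\ln\tfrac15+0.7\ln\tfrac95<0.$$

So for fixed $T$ there is a level $B(T)$ such that, from $|L|\ge B(T)$ and either situation, she keeps playing $a_1$ or keeps playing $a_2$ forever with probability at least $1/2$. Every strategy has a consequence that raises $L$, so this region is reached from any history with probability bounded away from zero. By Lévy's zero–one law she settles almost surely. The average payoffs of $a_1$ and $a_2$ are $0.3$ and $0.22$.

*Part 2:* Under both optimistic parameters, $a_3$ is worse than the average of $a_1$ and $a_2$, so it is never played. The parameters fit equally well at each situation's Stackelberg strategy. At a mistake, the parameter named after the true situation is correct and the other is not. Hence property $(\star)$ below holds, and the bound derived from it applies. ∎

### A.2 Proof of Theorem 1

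Call the situations 1 and 2, with Stackelberg strategies $a_1,a_2$ and $\bar v_1\le\bar v_2$.

*Part 1:* We construct $F_1,F_2$ so that, with $L$ the log odds of $F_1$ minus a constant:

$(\star)$ The agent plays only $a_1$ and $a_2$, choosing $a_1$ if $L>0$ and $a_2$ if $L<0$. The expected increment of $L$ is zero when she plays correctly. At a mistake it is positive in situation 1 and negative in situation 2.

Let $P=P_1(a_1)$ and $P'=P_2(a_1)$. Set

$$F_1(a_1)=P-\eta_1(P'-P),\qquad F_2(a_1)=P+\eta_2(P'-P).$$

By continuity, we can choose arbitrarily small $\eta_1,\eta_2>0$ that equalize the two divergences $D_{KL}(P\|F_i(a_1))$. The drift at $a_1$ is then zero in situation 1. In situation 2 it equals $\sum_y(P'-P)(y)\ln\frac{F_1(a_1)(y)}{F_2(a_1)(y)}<0$.

Set $F_1(a_2)=P_1(a_2)$. Move from $P_2(a_2)$ toward the point mass on a best consequence in $\mathbb Y_0$. Along this segment, $D_{KL}(P_2(a_2)\|\cdot)$ runs from $0$ to $\infty$. Let $F_2(a_2)$ be a point where it equals $D_{KL}(P_2(a_2)\|F_1(a_2))>0$.

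Assumption 1 makes $\pi$ nonconstant on $\mathbb Y_0$, so $F_2(a_2)$ has payoff above $\bar v_2$, while $F_1(a_2)$ has payoff below $\bar v_1$. The drift at $a_2$ is zero in situation 2 and equals $D_{KL}(F_1(a_2)\|F_2(a_2))>0$ in situation 1. For small $\eta_1,\eta_2$, both parameters value $a_1$ near $\bar v_1$, so $F_i$ strictly prefers $a_i$ to the other Stackelberg strategy. Give every remaining strategy, under both parameters, a distribution so close to a worst consequence in $\mathbb Y_0$ that it is never chosen. With the uniform prior, $(\star)$ holds.

Now consider a spell of situation 1 with length $\ell$. Write $L_t=L_0+M_t+D_t$, where $M$ is a martingale with bounded increments and $M_0=D_0=0$. The term $D$ rises by a constant $b>0$ at each mistake and is otherwise unchanged. Let $M^*=\max_{t\le\ell}|M_t|$. We claim

$$D_\ell+|L_\ell|\le|L_0|+3M^*+2b.$$

This is clear if $D_\ell=0$. If $L_\ell\le0$, the left side equals $-L_0-M_\ell$. Otherwise, $L\le0$ just before the last mistake gives $D_\ell\le-L_0+M^*+b$, and hence $L_\ell\le2M^*+b$. This proves the claim.

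Situation 2 is symmetric. Summing over spells, the terms $|L|$ telescope, and Doob's inequality gives $\mathbb EM^*=O(\sqrt\ell)$. With $I$ spells, the expected number of mistakes is therefore $O(\sum\sqrt\ell)=O(\sqrt{NI})$. Since $\mathbb EI\le2N/T$, the result follows.

*Part 2:* Let $a_3$ be the third strategy and $w=T^{1/3}$. Choose the sign of $\psi_i$ so that its mean at $a_i$ in the other situation is at most $-\kappa$. Put $\xi_i=\psi_i/w-1/w^2$. Give the elements of $\mathbb Y_0$ small probabilities, with likelihood ratios $F_1/F_2$ equal to

$$1+\xi_1\ \text{ at }a_1,\qquad(1+\xi_2)^{-1}\ \text{ at }a_2,\qquad\sqrt{P_1(a_3)/P_2(a_3)}\ \text{ at }a_3.$$

For large $w$ these lie in $[1/b,b]$ for a constant $b>1$.

Use the phantoms to set the payoffs under $(F_1,F_2)$, measured from $u_0$ in a sufficiently small unit. They are $(1,-\sqrt w)$ for $a_1$, $(-\sqrt w,1)$ for $a_2$, $(0,0)$ for $a_3$, and $(-1,-1)$ for any other strategy. Take the uniform prior, and let $U$ be $\sqrt w$ times the posterior odds of $F_2$. In situation 1 there are three cases.

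- If she plays $a_1$, then $U\le1$, and its expected increment is $U(\mathbb E(1+\xi_1)^{-1}-1)=O(w^{-2})$.
- If she plays $a_3$, then $U\ge1$, and in expectation $U$ is multiplied by $\sum_y\sqrt{P_1(a_3)(y)P_2(a_3)(y)}<1$.
- If she plays $a_2$, then $U\ge w$, and in expectation $U$ is multiplied by at most $1-\kappa/w$.

Each mistake thus lowers $U$ by at least a constant in expectation. A spell of length $\ell$ has $O(\mathbb EU_0+\ell/w^2)$ expected mistakes, where $U_0$ is the value at its start.

To bound $\mathbb EU_0$, let $V=U/w$. Take a convex $C^2$ function $f$ that vanishes on $[0,b]$ and has slope 1 beyond $b+1$. If she does not play $a_2$, then $V\le1$, so $f(V)$ is zero before and after the period. If she does, the new value is $V'=V(1+\xi_2)$, with $\mathbb E\xi_2\le-w^{-2}$ in either situation. Since $f''$ has compact support and $Vf'(V)\ge f(V)$, Taylor's theorem gives

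$$\mathbb E f(V')\le(1-w^{-2})f(V)+O(w^{-2}).$$

So $\mathbb Ef(V)=O(1)$ at all dates, and $\mathbb EU_0=O(w)$. Situation 2 is symmetric. The expected total number of mistakes is $O(wN/T+N/w^2)=O(NT^{-2/3})$. ∎

### A.3 Proof of Proposition 2

All our lower bounds use the following reduction. Fix integers $J,K\ge1$ and a list of situations $G^0,\dots,G^J$. A *script* is a vector $\tau=(\tau_0,\dots,\tau_{J-1})$ of positive integers with sum below $KT$. It describes $KT$ periods in which $G^0,\dots,G^{J-1}$ hold in turn for $\tau_0,\dots,\tau_{J-1}$ periods and $G^J$ fills the remainder. Given a tally rule, let $m(n,\tau)$ be the expected number of mistakes along the script, starting from tally $n$.

**Lemma A.1.** *Suppose that for every $n$ there is a list for which $\sum_\tau m(n,\tau)\ge RT^J$. Then for $N\ge2KT$ the expected frequency of mistakes is at least $cR/T$, where $c>0$ depends only on $q,J,K$.*

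*Proof.* For $2\le r\le N-KT+1$, let $W_r$ count the mistakes in the $KT$ periods starting at $r$, provided there is a redraw at $r$ and exactly $J$ more in those periods. Otherwise let $W_r=0$. A mistake contributes to $W_r$ only if $r$ is one of the last $J+1$ redraw dates, so it is counted at most $J+1$ times.

Given the history before $r$, the redraws follow a given list and script with probability at least $(\min_Gq_G/T)^{J+1}4^{-K}$. Hence $\mathbb EW_r\ge(\min_Gq_G)^{J+1}4^{-K}R/T$. Sum over the at least $N/2$ values of $r$. ∎

To prove the proposition, let $G^0,\dots,G^{J-1}$ enumerate $\mathcal G$. Choose $G^J$ with a Stackelberg strategy different from that of $G^{J-1}$, and put $K=2J+1$. Draw the $\tau_i$ independently and uniformly from $\{T,\dots,2T-1\}$. Let $b\ge1$ bound all one-period log likelihood ratios in absolute value.

For a pair of parameters, the log odds at the last change of situation are

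$$L=L_0+\sum_{i<J}\tau_id_i+M+e.$$

Here $d_i$ is the drift under correct play in $G^i$, $M$ is a martingale term with variance $O(T)$, and $|e|$ is at most $2b$ times the number of mistakes.

The fit vectors differ, so some $d_i\ne0$. Whatever $L_0$ is, $|L_0+\sum_i\tau_id_i|\le3\eta T$ has probability $O(\eta+1/T)$. Fix a small $\eta\in(0,1)$. For large $T$, with probability at least $1/2$, every pair satisfies $|L-e|>2\eta T$.

On this event, either there are at least $\eta T/(2b)$ mistakes, or $|L|>\eta T$ for every pair. In the second case, one parameter leads all others by at least $\eta T/2$ in log odds for $\lfloor\eta T/(2b)\rfloor$ periods on each side of the last change. For large $T$ the agent plays its optimal strategy throughout, which is a mistake on at least one side. Lemma A.1 applies with $R$ proportional to $T$. ∎

### A.4 Proof of Theorem 2, Part 1

A *count vector* is an element $x\in\mathbb Z_{\ge0}^{\mathbb Y_0}$, with total $|x|$. Let $p=\min_{G,a,y\in\mathbb Y_0}P_G(a)(y)$, $\delta_0=p/2000$ and $C_1=1.01/p$.

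Take two distributions $P,P'$ among the $P_G(a)$, and let $S_t$ be the count vector of $t$ independent draws from $P$. We need three definitions.

- A count vector $x$ is *typical* if $x(y)\le|x|P(y)+10\sqrt{|x|}$ for all $y$. By Chebyshev's inequality, $S_t$ is typical with probability at least $0.99$.
- A function $h$ from count vectors to $[0,1]$ is *excessive* if $h(x)\ge\mathbb Eh(x+S_1)$ for all $x$.
- A *$(\nu,R)$-chain* for $(P,P')$ is a random sequence $x_0,\dots,x_R$. It starts at $x_0=S_s$, with $s$ uniform on $\{\nu,\dots,2\nu-1\}$, and each step adds one independent draw from $P'$.

**Lemma A.2.**

*(a) If $s\ge1$, $|x'|\le\delta_0\sqrt s$ and $0\le f\le1$, then $\mathbb Ef(S_s+x')\ge\mathbb Ef(S_{s+|x'|})-0.02$.*

*(b) If $h$ is excessive and $j<R\le\delta_0\sqrt\nu$, then along a $(\nu,R)$-chain,*

$$\mathbb E\big[(h(x_{j+1})-h(x_j))^2;\ x_0\text{ typical}\big]\le C_1/\nu.$$

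*Proof.* Let $j=|x'|\le\delta_0\sqrt s$, and let $x$ be typical with $|x|=s$. The multinomial formula gives

$$\frac{\Pr(S_s=x)}{\Pr(S_{s+j}=x+x')}\le\prod_y\Big(\frac{x(y)+x'(y)}{sP(y)}\Big)^{x'(y)}\le\Big(1+\frac{11}{p\sqrt s}\Big)^j\le1.01.$$

So for every $f\ge0$,

$$\mathbb E[f(S_s+x');\ S_s\text{ typical}]\le1.01\,\mathbb Ef(S_{s+j}).\tag{1}$$

Applying (1) to $1-f$ proves (a).

For (b), take $f(x)=\mathbb E(h(x+S_1)-h(x))^2$. Since $1-h(S_t)$ is a nonnegative submartingale,

$$\mathbb Ef(S_t)\le\mathbb E(1-h(S_{t+1}))^2-\mathbb E(1-h(S_t))^2,$$

so $\sum_t\mathbb Ef(S_t)\le1$. Because $P'\le P/p$, the expectation in (b) is at most $\frac1p\mathbb E[f(x_j);x_0\text{ typical}]$. Condition on $s$ and $x_j-x_0$, apply (1), and average over $s$. ∎

**The bound $T^{-2/3}$.** Fix a rule and a starting tally. Take $G,G'$ with $a:=\bar a_G\ne\bar a_{G'}$, and put $P=P_G(a)$ and $P'=P_{G'}(a)$. We use the list $(G,G')$ with $K=2$. Set

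$$\nu=\lfloor T^{2/3}\rfloor,\qquad B=\lfloor T/(3\nu)\rfloor,\qquad R=\lfloor\delta\sqrt\nu\rfloor,$$

where $\delta\le\delta_0$ and $\delta\sqrt{C_1}\le0.1$. Divide the first $3\nu B$ periods into $B$ blocks of length $3\nu$.

Consider a block reached under constant situation $G$, and condition on its initial tally. Add plays of $a$ with counts $x$ to this tally, and then keep adding plays of $a$ drawn from $P$. Let $h(x)$ be the probability that the rule prescribes another strategy, at $x$ or later, while fewer than $3\nu$ plays have been added in total. Then $h$ is excessive, and $h(0)$ is the probability of a mistake in the block under $G$.

Let the situation change after $s$ periods of the block, with $s$ uniform on $\{\nu,\dots,2\nu-1\}$. Drawing the consequences of $a$ in advance gives a $(\nu,R)$-chain. The agent makes $R$ mistakes after the change unless she departs from $a$ in the first $s$ periods, or $h(x_j)=1$ for some $j<R$. The first event has probability at most $h(0)$. By Lemma A.2(b), the second has probability at most

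$$0.01+\mathbb Eh(x_0)+R\sqrt{C_1/\nu}\le h(0)+0.2.$$

Let $H$ be the sum of $\mathbb Eh(0)$ over the blocks. The scripts just considered contribute at least $\nu R(0.8B-2H)$ to $\sum_\tau m(n,\tau)$. The scripts with $T\le\tau<2T$ contribute at least $TH$. The first amount is at least of order $T^{4/3}$ if $H\le0.2B$, and the second is if $H>0.2B$. Lemma A.1 gives a loss of at least $cT^{-2/3}$.

**The bound $T^{-1/2}$ with two strategies.** Let $\mathbb A=\{1,2\}$, and take situations 1 and 2 with $\bar a_i=i$. Fix a rule and a starting tally. Describe later tallies by $(x,z)$, the counts added by strategies 1 and 2. Let $R=\lfloor\delta\sqrt T\rfloor$, where $\delta\le\delta_0/2$ and $3\delta\sqrt{C_1}+\delta^2C_1\le0.08$.

*Step 1: Two excessive functions.* Fix a sequence $\mathbf z=(z_0,\dots,z_R)$ of count vectors, each adding one observation to the last. Consider the following process on pairs $(x,k)$. If the rule prescribes 1 at $(x,z_k)$, add a draw from $P_1(1)$ to $x$. Otherwise raise $k$ by one. Let $h_{\mathbf z}(x,k)$ be the probability that $k$ reaches $R$ before $|x|$ reaches $3T$. The boundary values are $h_{\mathbf z}(x,R)=1$, and $h_{\mathbf z}(x,k)=0$ for $|x|\ge3T$ and $k<R$.

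For $|x|<3T$, let $k^+$ be the first index from $k$ onward at which the rule prescribes 1 given $x$, or $R$ if there is none. Then

$$h_{\mathbf z}(x,k)=\mathbb Eh_{\mathbf z}(x+S_1,k^+),$$

with $S_1$ drawn from $P_1(1)$. Since $k^+$ is nondecreasing in $k$, backward induction on $|x|$ shows that $h_{\mathbf z}$ is nondecreasing in $k$. Since $k^+\ge k$, each $h_{\mathbf z}(\cdot,k)$ is excessive.

Exchanging the labels 1 and 2 defines $g_{\mathbf x}(j,z)$ for a sequence $\mathbf x=(x_0,\dots,x_R)$. It is excessive in $z$ for $P_2(2)$.

*Step 2: They cannot both be small.* Let $\mathbf x$ and $\mathbf z$ be independent $(T,R)$-chains for $(P_1(1),P_2(1))$ and $(P_2(2),P_1(2))$. Write $h_{jk}=h_{\mathbf z}(x_j,k)$ and $g_{jk}=g_{\mathbf x}(j,z_k)$, so that $h_{jR}=g_{Rk}=1$. For $j,k<R$,

$$(h_{j,k+1}-h_{jk})(g_{j+1,k}-g_{jk})=0.\tag{2}$$

Indeed, the first factor vanishes if the rule prescribes 2 at $(x_j,z_k)$, and the second vanishes if it prescribes 1.

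Put $d_{jk}=h_{j+1,k}-h_{jk}$, $d'_{jk}=g_{j,k+1}-g_{jk}$, and $\Phi_j=\sum_{k<R}(h_{j,k+1}-h_{jk})g_{jk}$. By (2), summation by parts and $d_{jR}=0$,

$$\Phi_{j+1}-\Phi_j=\sum_{k<R}(d_{j,k+1}-d_{jk})g_{j+1,k}=-d_{j0}\,g_{j+1,0}-\sum_{k=1}^{R-1}d_{jk}\,d'_{j+1,k-1}.$$

Also $\Phi_R=1-h_{R0}\ge1-h_{00}-\sum_j|d_{j0}|$. Monotonicity in $k$ gives $\Phi_0\le\max_kg_{0k}\le g_{00}+\sum_k|d'_{0k}|$. Together,

$$1\le h_{00}+g_{00}+2\sum_{j<R}|d_{j0}|+\sum_{k<R}|d'_{0k}|+\sum_{j<R}\sum_{k=1}^{R-1}|d_{jk}|\,|d'_{j+1,k-1}|.$$

Take expectations on the event that $x_0$ and $z_0$ are both typical. Lemma A.2(b), applied conditionally on the other chain, bounds the second moment of each $d$ and $d'$ on this event by $C_1/T$. By Cauchy–Schwarz,

$$0.98\le\mathbb Eh_{00}+\mathbb Eg_{00}+3R\sqrt{C_1/T}+R^2C_1/T.$$

So $\mathbb Eh_{00}+\mathbb Eg_{00}\ge0.9$. By symmetry, assume $\mathbb Eh_{00}\ge0.45$.

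*Step 3: From $h_{00}$ to mistakes.* For $T\le t<2T$, run the following experiment. Situation 2 holds through the period $\sigma_t$ of the agent's $t$-th play of strategy 2, and situation 1 holds afterward. Draw the consequences of strategy 2 in advance, and let $\mathbf z$ be their counts after $t,\dots,t+R$ plays. For uniform $t$, this is the chain from Step 2.

Let $E_t$ be the event that she makes at least $R$ mistakes before $\sigma_t$, or at least $R$ in the $4T$ periods after it. Condition on $\mathbf z$ and on play through $\sigma_t$. If the first alternative fails, she has played strategy 1 only $j<R$ times, with some counts $x'$. Her subsequent play is the process of Step 1 started at $(x',0)$. By excessiveness and Lemma A.2(a), for each $T\le s<2T$ the conditional probability of $E_t$ is at least

$$h_{\mathbf z}(x',0)\ge\mathbb Eh_{\mathbf z}(x'+S_{s-j},0)\ge\mathbb Eh_{\mathbf z}(S_s,0)-0.02.$$

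The lemma applies because $s-j\ge T/4$. If the first alternative holds, the conditional probability is 1. Averaging gives $\frac1T\sum_t\Pr(E_t)\ge0.43$.

*Step 4: From experiments to scripts.* Use the list $(2,1)$ with $K=7$. Let $\beta$ be the probability of at least $R$ mistakes in the first $3T$ periods of situation 2. If $\beta\ge0.2$, the scripts with $3T\le\tau<4T$ contribute at least $0.2RT$ to $\sum_\tau m(n,\tau)$.

Suppose instead that $\beta<0.2$. Let $n_\tau$ be the tally after $\tau$ periods of situation 2. Let $\rho(n')$ be the probability of at least $R$ mistakes in $4T$ periods of situation 1, starting from $n'$. Since $t+R<3T$,

$$\Pr(E_t)\le\beta+\mathbb E[\rho(n_{\sigma_t});\ \sigma_t<3T].$$

Along a path of situation 2, the finite dates $\sigma_t$ are distinct. Summing over $t$ gives $\sum_{1\le\tau<3T}\mathbb E\rho(n_\tau)\ge0.23T$. Moreover, $m(n,\tau)\ge R\,\mathbb E\rho(n_\tau)$ for these $\tau$.

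In both cases $\sum_\tau m(n,\tau)\ge0.2RT$. Lemma A.1 gives a loss of at least $cT^{-1/2}$. ∎

### A.5 Proof of Theorem 2, Part 2

We first construct tally rules and then turn them into models. In analyzing a spell, we may imagine that it continues forever.

**Two strategies.** Let $w=\sqrt T$. Call two situations *rivals* if their Stackelberg strategies differ. For rivals, put

$$Z_{GG'}=\lambda_{GG'}(X_G-X_{G'})/w,\qquad\lambda_{GG'}=\lambda_{G'G}.$$

If some $G$ has $\sin Z_{GG'}>0$ for all its rivals $G'$, the rule plays $\bar a_G$. Otherwise it plays a fixed strategy. This is well defined because $Z_{G'G}=-Z_{GG'}$.

In a spell of $G$, let $Z$ be the vector of the $Z_{GG'}$ over rivals $G'$. Measured from any date in the spell,

$$Z=Z_0+(jv_G+W)/w.$$

Here $j$ counts mistakes since that date, and $W$ is a martingale that starts at zero and has bounded increments. The $G'$ coordinate of $v_G$ is $-\lambda_{GG'}$ times the mean of $\psi_{G'}$ under $P_G(\bar a_{G'})$. These means are nonzero, so we can choose the $\lambda$'s to make each $v_G$ have rationally independent coordinates.

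By Kronecker's theorem and compactness of the torus, there is a constant $B$ with the following property. For every $Z_0$, some $r\in[0,B]$ puts all coordinates of $Z_0+rv_G$ within $1/4$ of $\pi/2$ modulo $2\pi$. For large $w$, some integer $0\le j^*\le Bw+1$ therefore puts all coordinates of $Z_0+j^*v_G/w$ within $1/2$ of $\pi/2$.

Cut the spell into stages, each ending when the $W$ measured from its start reaches sup norm $w$. Within a stage, once $j=j^*$, all coordinates of $Z$ are within $3/2$ of $\pi/2$. Their sines are positive, so no further mistake occurs. Each stage thus has $O(w)$ mistakes.

By Doob's inequality, each stage lasts at least $cw^2$ periods with conditional probability at least $1/2$. At most $1+\ell/(cw^2)$ such long stages can start in a spell of length $\ell$, so the expected number of stages is $O(1+\ell/w^2)$. The spell has $O(w+\ell/w)$ expected mistakes, and the loss is $O(T^{-1/2})$.

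**Three or more strategies.** The next lemma lets the numbers of plays of the strategies store the state of a finite automaton. A *step* in $\mathbb Z_M^{\mathbb A}$ adds one to one coordinate.

**Lemma A.3.** *Let $k=|\mathbb A|\ge3$, let $Q$ be a finite set, and let $\alpha:Q\to\mathbb A$. For $M=|Q|^2$, the torus $\mathbb Z_M^{\mathbb A}$ contains disjoint lines $(\Lambda_r)_{r\in Q}$, with $\Lambda_r$ parallel to axis $\alpha(r)$, and a simple path of steps from $\Lambda_r$ to $\Lambda_{r'}$ for each ordered pair $r\ne r'$. The paths are mutually disjoint and meet the lines only at their endpoints.*

*Proof.* Label the elements of $Q$, and the ordered pairs of distinct elements, by distinct members of $\mathbb Z_M$. Let $\Lambda_r$ consist of the points whose coordinates other than $\alpha(r)$ all equal $r$.

For $e=(r,r')$, start at the point of $\Lambda_r$ whose coordinate $\alpha(r)$ is $e$. In the first half of the path, advance the other coordinates one at a time from $r$ to $e$. In the second half, advance the coordinates other than $\alpha(r')$ one at a time from $e$ to $r'$.

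On the half attached to a state $s\in\{r,r'\}$, coordinate $\alpha(s)$ equals $e$, and at least $k-1$ coordinates lie in $\{s,e\}$. Since $2(k-1)>k$, no point has $k-1$ coordinates in each of two disjoint label sets. This separates distinct lines, a half from the lines of other states, and halves of different paths attached to different states. Halves of different paths attached to the same state $s$ differ in coordinate $\alpha(s)$, and each meets $\Lambda_s$ in a single point. Erasing loops makes the paths simple. ∎

Let the agent's *position* be her vector of numbers of plays modulo $M$, shifted so that she starts on a chosen line. On $\Lambda_r$ she is *in state $r$* and plays $\alpha(r)$, which keeps her on the line. The exception is that, at the start of the path to $r'$, she enters that path if the move to $r'$ is *enabled*. She then follows it to its end. If being enabled depends only on the tally, this is a tally rule. Each path takes at most $M^k$ periods, and on a line she passes each exit once every $M$ periods.

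Let $w=T^{1/3}$, fix an integer $K\ge96/\kappa+12$, and let $\|\cdot\|$ be distance to the nearest multiple of $K$. The states are triples

$$(G,i,\tau)\in\mathcal G\times\mathbb Z_K\times(\mathbb Z_K\cup\{\text{off}\}),\qquad\alpha(G,i,\tau)=\bar a_G.$$

They hold a guess, a recorded score and a timer. Their number does not depend on $w$. Order $\mathcal G$ cyclically, and let $t$ be the total of the tally. The following moves are enabled from $(G,i,\tau)$.

1. If $\tau\ne\text{off}$ and $\|t/w-\tau\|\ge K/4$: the move to $(G,i,\text{off})$.
2. Otherwise, if $\|X_G/w-i\|\ge3$: every move to $(G',i',\tau')$ with $\tau'\ne\text{off}$, $\|X_{G'}/w-i'\|\le1$ and $\|t/w-\tau'\|\le1$. Here $G'=G$ if the timer is off, and $G'$ is the successor of $G$ if it is on.

She starts in a state $(G,0,0)$. Departures on moves of type 2 divide time into *rounds*. A round includes at most two paths, so in a round with guess $G$ she plays $\bar a_G$ in all but $O(1)$ periods. The quantities $X_G/w$ and $t/w$ change by at most $1/w$ per period. For large $w$, this gives two facts.

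(a) A round cannot end before $X_G$ has moved $2w$ from its initial value, and it ends before $X_G$ has moved $6w$. Indeed, once it has moved $5w$, the condition $\|X_G/w-i\|\ge3$ holds for the next $w-1$ periods. Any move of type 1 takes $O(1)$ periods, and the nearest integers $i',\tau'$ remain admissible for $w/2$ periods.

(b) A round that ends within $(K/4-2)w$ periods passes to the successor guess. A round that lasts more than $Kw$ periods retains the guess.

Consider a spell of $G^*$, and first suppose that the guess is $G\ne G^*$. From any date, the next $\lceil24w/\kappa\rceil$ draws for $\bar a_G$ would move $X_G$ by more than $12w$ with probability at least $1/2$, by Chebyshev's inequality. By (a), the round then ends within $24w/\kappa+O(1)\le(K/4-2)w$ periods. So the round has expected remaining length $O(w)$, and by (b) each full round advances the guess with probability at least $1/2$. Hence a round with guess $G^*$ begins within $O(w)$ expected periods.

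Now suppose that the guess is $G^*$. Then $X_{G^*}$ is a martingale with increments bounded by 1. By (a) and Doob's inequality, a full round ends within $s$ periods with probability at most $s/(4w^2)$. So it lasts at least $w^2$ periods with probability at least $3/4$, and it loses the correct guess with probability at most $K/(4w)$.

The expected number of mistakes from the start of one such round to the start of the next is therefore $O(1)+\frac K{4w}O(w)=O(1)$. In expectation, $O(1+\ell/w^2)$ such rounds start in a spell of length $\ell$, and $O(w)$ mistakes precede the first. The spell has $O(w+\ell/w^2)$ expected mistakes, and the loss is $O(T^{-2/3})$.

**From rules to models.** The final lemma completes the proof.

**Lemma A.4.** *If the environment has phantoms, then for every tally rule $\phi$ and every $N$, some finite model follows $\phi$ in the first $N$ periods.*

*Proof.* Choose a set $\Gamma$ of $N$ distinct numbers in $(0,\eta_0)$. Index the parameters by $\lambda\in\Gamma^{\mathbb A\times\mathbb Y_0}$, take the uniform prior, and set $F_\lambda(a)(y)=\lambda(a,y)$ for $y\in\mathbb Y_0$. The likelihood of tally $n$ is $\lambda^n:=\prod_{a,y}\lambda(a,y)^{n(a,y)}$.

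The matrix $(\lambda^n)$, with $n\in\{0,\dots,N-1\}^{\mathbb A\times\mathbb Y_0}$, is a tensor power of an invertible Vandermonde matrix. So there are numbers $c_\lambda(a)$ with

$$\sum_\lambda c_\lambda(a)\lambda^n=\mathbf 1\{\phi(n)=a\}$$

for all such $n$. For small $\varepsilon>0$, use the phantoms to give $F_\lambda(a)$ expected utility $u_0+\varepsilon c_\lambda(a)$. The posterior expected utility of $a$ is then

$$u_0+\varepsilon\,\mathbf 1\{\phi(n)=a\}\Big/\sum_\lambda\lambda^n,$$

which is uniquely maximized by $\phi(n)$. ∎
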